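# How Far Jacobi-Style Iteration Can Go Beyond 1/2 When Only Complete Profiles Are Evaluated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Qian, Claudel and Sun gave a Jacobi-style iteration in which $I$ agents, each with $K$ strategies, maximize a monotone submodular function to within a factor $1/2$. Their iteration needs values of the objective only at complete profiles, where every agent plays one of its strategies. We study the best expected ratio $\alpha_K$ attainable from a number of such evaluations that is polynomial in $I$, when no null strategy is assumed to be available. We prove that
$$\alpha_2=\sqrt3-1,\qquad \alpha_K=\frac12+\frac{1-\ln 2}{K}+O(K^{-3/2}).$$
The impossibility results hold for centralized randomized algorithms with exact values and any subexponential number of evaluations. The guarantees are attained by a Jacobi-style projected gradient iteration with a modified sampling rule. It runs for polynomially many iterations and tolerates bounded communication delays. For each fixed $K\ge3$ we obtain explicit bounds on $\alpha_K$, both strictly above $1/2$, but not its exact value.

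## I. Introduction

This paper concerns a team of $I$ agents facing the problem
$$\text{maximize }\ F(a_1,\dots,a_I)\quad\text{subject to }\ a_i\in\mathcal A_i,\ \ i=1,\dots,I, \tag{P}$$
where each private set $\mathcal A_i$ has $K$ elements and $F$ is monotone and submodular. Du, Qian, Claudel and Sun [1] proposed a projected stochastic gradient method for (P). All agents update simultaneously, and each scores its own strategies against strategies sampled by the others. The method aims at an equilibrium, whose value is at least half the optimum; see also [2], [3]. It needs only the values of *complete profiles*. This matters when a value is obtained by operating the system and no agent can be switched off. We ask how far the ratio $1/2$ can be improved with this information.

The answer is known when arbitrary sets of strategies may be evaluated. Continuous greedy attains $1-1/e$ [4], and it has distributed counterparts [8], [9]. With $K$ strategies per agent, the optimal ratio is $1-(1-1/K)^K$ [5], [6]. The case $K=2$ is essentially submodular Max-SAT, with threshold $3/4$ [5], [7]. These algorithms evaluate sets in which many agents play nothing.

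Two earlier works are closest to our question. Feige and Tennenholtz [10] proved that $1/2$ is optimal under a cardinality constraint when every evaluated set must have full size. Pedramfar and Aggarwal [11] determined the optimal ratio when only bases of a matroid may be evaluated, in terms of curvature and weak submodularity. For general monotone submodular functions it is again $1/2$, in the worst case over matroids. Both lower bounds use uniform matroids, and neither determines the ratio for (P) with a given $K$. For $K=2$, the results quoted so far leave the interval $[1/2,\,3/4]$.

Our contributions are as follows. First, for every $K$ we construct instances on which exceeding an explicit ratio takes exponentially many complete-profile evaluations. The construction hides a few valuable agents among many ordinary ones whose good strategies lie elsewhere. Second, we change the sampling rule of [1] so that the iteration beats $1/2$ for every $K$, in expectation and under bounded delays. The two bounds coincide at $\sqrt3-1\approx0.732$ for $K=2$. As $K\to\infty$, both exceed $1/2$ by $(1-\ln2+o(1))/K$.

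Section II defines the model. Section III gives the hard instances, and Section IV gives the algorithm. Section V compares the bounds, and Section VI concludes. All proofs are in the Appendix.

## II. Problem Statement

We take the sets $\mathcal A_i$ to be disjoint, with $|\mathcal A_i|=K\ge2$. A complete profile is an element $A$ of $\mathcal A=\prod_i\mathcal A_i$, identified with the set of its entries. We write $F(a;A_{-i})$ for the value when agent $i$ plays $a$ and the others play as in $A$. Let $A^\star=(a_1^\star,\dots,a_I^\star)$ be optimal for (P), and let $F^\star=F(A^\star)$.

**Assumption 1.** The function $F$ is defined on all subsets of $\bigcup_i\mathcal A_i$, and $F(\emptyset)=0$. For $S\subseteq S'$ and $a\notin S'$,
$$F(S\cup\{a\})-F(S)\ \ge\ F(S'\cup\{a\})-F(S')\ \ge\ 0 .$$

**Definition 1.** A *complete-profile algorithm* adaptively requests exact values $F(A)$ with $A\in\mathcal A$, and returns some $\hat A\in\mathcal A$. It may be centralized, randomized and computationally unbounded. It has *ratio* $\alpha$ if $\mathbb E[F(\hat A)]\ge\alpha F^\star$ for every $F$ satisfying Assumption 1.

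**Definition 2.** For fixed $K$, let $\alpha_K$ be the supremum of the ratios attained, for all $I$, by complete-profile algorithms whose number of evaluations is polynomial in $I$.

Algorithm 1 of [1] is a complete-profile algorithm for every step-size and sample-size. The formulation in [1] also permits a null strategy, although that algorithm does not need one. We do not assume that the sets $\mathcal A_i$ contain such a strategy. If every agent has a known null strategy, then partial profiles can be evaluated, and our lower bound does not apply.

Reaching an equilibrium cannot guarantee more than $1/2$, even for $K=2$. In the standard example, three targets have weights $1$, $1+2\epsilon$ and $\epsilon$, and $F$ is the covered weight. Agent 1 covers the first or the second target, and agent 2 covers the second or the third. Covering the second and third is a strict equilibrium of value $1+3\epsilon$, while $F^\star=2+2\epsilon$ for small $\epsilon$. We therefore require only a good expected value of the output.

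## III. Lower Bound for Complete-Profile Algorithms

### A. Two Conflicting Objectives

Fix an integer $k$ with $1\le k\le K-1$. For $u\in[0,1]$, define
$$\theta_1(u)=1-\Big(1-\frac{1-u}{k}\Big)^{k},\qquad \theta_2(u)=1-\frac12\Big(1-\frac{u}{K-k}\Big)^{2}. \tag{1}$$
Both functions are concave. The first is decreasing and the second is increasing. Since $\theta_1(0)>1/2=\theta_2(0)$ and $\theta_1(1)=0$, they cross at a unique point $u^*\in(0,1)$. Denote their common value there by $\overline\alpha_{K,k}$.

Choose $\mu\in[0,1]$ with $\mu\theta_1'(u^*)+(1-\mu)\theta_2'(u^*)=0$. By concavity,
$$\mu\theta_1(u)+(1-\mu)\theta_2(u)\le\overline\alpha_{K,k}\qquad\text{for all }u\in[0,1]. \tag{2}$$
We now build an instance whose optimum is nearly $1$, but on which an algorithm sees essentially only the left side of (2).

### B. The Hard Instances

Let $L$ be an integer with $4\le L\le I$. Put $\eta=1/L$, $N=\lfloor I/L\rfloor$ and $J=NL$. Divide the first $J$ agents into $N$ blocks of size $L$. The remaining agents have no effect on $F$ and are ignored below.

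Call the first $k$ strategies of each agent *red* and the other $K-k$ strategies *blue*. Colors and blocks are public. The following choices are hidden, and are made independently and uniformly.

1. Each agent has one *marked red* strategy.
2. Each block has one *special* agent, and that agent has one *marked blue* strategy.

For any set $S$ of strategies, define five nonnegative additive statistics:

- $x$ is the number of marked red strategies in $S$, divided by $J$;
- $y$ is the number of unmarked red strategies in $S$, divided by $J$;
- $v$ is the number of blue strategies in $S$, divided by $J(K-k)$;
- $\xi$ is the number of marked blue strategies in $S$, divided by $N$;
- $w$ is the number of all other strategies of special agents in $S$, divided by $N$.

With $s=x+y$, the first component of the objective is
$$\phi_1=\begin{cases}1-(1-s/k)^k, & x\le s/k+\eta,\\[3pt] 1-(1-x+\eta)\Big(1-\dfrac{y+\eta}{k-1}\Big)^{k-1}, & x> s/k+\eta.\end{cases} \tag{3}$$
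For $k=1$ only the first case occurs. For the second component, let
$$H(q,c)=\max_{0\le r\le c}\ \big(rq-r^2/2\big),$$
and set
$$\phi_2=H\big(\tfrac32,\,1+\eta\big)-H\big(\tfrac32-v-\tfrac{\xi+w}{2},\ 1+\eta-\xi\big). \tag{4}$$
The instance is $F=\mu\phi_1+(1-\mu)\phi_2$.

For a complete profile $A$, let $u$ be the fraction of the $J$ agents that play blue. Call $A$ *typical* if
$$x\le\frac{1-u}{k}+\eta\qquad\text{and}\qquad \xi\le\frac{u}{K-k}+\eta. \tag{5}$$

**Proposition 1.** For every outcome of the hidden choices, $F$ satisfies Assumption 1 and $F^\star\ge1-2\eta$. Every typical complete profile satisfies
$$F(A)=\mu\theta_1(u)+(1-\mu)\Big(\theta_2(u)+\frac{\eta(1-\eta)}2\Big)\ \le\ \overline\alpha_{K,k}+\frac\eta2 . \tag{6}$$

*Proof:* See Appendix A.

The value in (6) depends only on the public quantity $u$, so typical profiles reveal nothing about the marks.

**Theorem 1.** Let $1\le k\le K-1$ and $4\le L\le I$ be integers. A complete-profile algorithm that makes at most $Q$ evaluations has ratio at most
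$$\overline\alpha_{K,k}+\frac5L+2(Q+1)\exp\Big(-\frac{2\lfloor I/L\rfloor}{L^2}\Big).$$
In particular, for fixed $\epsilon>0$ and large $I$, ratio $\overline\alpha_{K,k}+\epsilon$ requires $\exp(\Omega(\epsilon^3I))$ evaluations.

*Proof:* See Appendix B.

**Remark 1.** Hiding an optimum behind a function that is symmetric on typical queries is the method of [6], [12], [13]. The component $\phi_1$ is a two-variable form of the instance in [6]. The component $\phi_2$ extends the familiar tight example $1-(1-\xi)(1-w/2)$ for the ratio $1/2$.

The new step is to hide *which agents* carry $\phi_2$. The public statistic $v$ keeps them invisible for every value of $u$. An algorithm can then make the special agents play blue only by making the other agents do so too, which costs value in $\phi_1$.

Some asymmetry between strategies is necessary. If the uniform distribution is a stationary point, as in a fully symmetric instance, then Lemma 1(c) in Appendix C shows that its value is at least $(\frac12+\frac1{2K})F^\star$. Theorem 1 goes below this level, both at $K=2$ and in the coefficient of $1/K$.

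**Remark 2.** The analysis in [1] assumes that best responses are unique. Theorem 1 remains true under that assumption. To see this, add the same arbitrarily small nonnegative additive function to all the instances above. There are finitely many instances, so a generic choice removes every tie. The added function is public and reveals nothing.

## IV. Jacobi-Style Algorithm with Communication Delays

### A. Perturbed Multi-Linear Extension

Let $P=(\mathbf p_1,\dots,\mathbf p_I)$, where each $\mathbf p_i$ lies in the probability simplex $\mathcal S$ on $\mathcal A_i$. Let $f(P)=\mathbb E[F(\tilde A)]$, where the entries $\tilde a_i\sim\mathbf p_i$ are independent. For the analysis only, we also allow $\mathbf p_i$ to have mass below one, and agent $i$ plays nothing with the remaining probability. Then
$$\nabla_{i,a}f(P)=\mathbb E\big[F(\tilde A_{-i}\cup\{a\})-F(\tilde A_{-i})\big]. \tag{7}$$
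Let $O$ be the point concentrated on $A^\star$, and let $U$ be the point with all entries $1/K$.

In our iteration, each agent draws a strategy $\hat a_i\sim\mathbf p_i$ together with a *substitute* $\hat b_i$. For $K=2$, the substitute is the other strategy. For $K\ge3$, it is uniform on $\mathcal A_i$ and independent of $\hat a_i$. If each agent independently uses its substitute with probability $u$, the resulting product distribution is
$$P_u=\begin{cases}(1-u)P+u(\mathbf 1-P), & K=2,\\ (1-u)P+uU, & K\ge3.\end{cases}$$

We use a level $u_K$, a probability density $\omega$ on $[u_K,1]$, and a target ratio $\underline\alpha_K$. For $K=2$, they are
$$u_2=2-\sqrt3,\qquad \omega(u)\propto u^{-3},\qquad \underline\alpha_2=\sqrt3-1. \tag{8}$$
For $K\ge3$, they are
$$u_K=K-(K-1)\Big(\frac{2K}{K-1}\Big)^{\frac1{K+1}},\quad \omega(u)\propto(K-u)^{K-1},\quad \underline\alpha_K=1-\frac12\Big(1-\frac{u_K}{K}\Big)^2. \tag{9}$$
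Appendix C shows that $1-\ln2\le u_K<1$ for $K\ge3$. Hence $\underline\alpha_K>1/2$ for every $K$. The search direction is
$$G(P)=\int_{u_K}^1\omega(u)\,\nabla f(P_u)\,du .$$

**Proposition 2.** There is a constant $\lambda_K\in(0,1]$ such that, under Assumption 1, every $P\in\mathcal S^I$ satisfies
$$f(P_{u_K})\ \ge\ \underline\alpha_KF^\star-\lambda_K\langle G(P),\,O-P\rangle. \tag{10}$$

*Proof:* See Appendix C.

The last term in (10) is a sum of one linear term per agent. The agents can therefore control it by simultaneous projected gradient steps.

### B. The Iteration

As in [1], a message from agent $j$ reaches agent $i$ after a fixed delay $\tau_{ij}\in\{0,\dots,D\}$. Let $\Delta>0$ be a known upper bound on all differences $F(a;A_{-i})-F(a';A_{-i})$. Let $\Pi_{\mathcal S}$ denote Euclidean projection onto the simplex.

> **Algorithm 1: Jacobi-style iteration with substitutes**
>
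> *Initialization.* Set $P^t=U$ for $t=1-D,\dots,1$. In iterations $t\le0$, perform only (S.1).
>
> For $t=1,\dots,T$, all agents $i$ act simultaneously.
>
> **(S.1)** Draw $\hat a_i^t\sim\mathbf p_i^t$ and its substitute $\hat b_i^t$. Send both to the other agents.
>
> **(S.2)** Draw a private level $u\sim\omega$. Independently for each $j\ne i$, select $\hat b_j^{\,t-\tau_{ij}}$ with probability $u$, and $\hat a_j^{\,t-\tau_{ij}}$ otherwise. Call the selection $\hat A_{-i}$.
>
> **(S.3)** Evaluate $\hat{\mathbf g}_i^t=[F(a;\hat A_{-i})]_{a\in\mathcal A_i}$, and set $\mathbf p_i^{t+1}=\Pi_{\mathcal S}(\mathbf p_i^t+\gamma\hat{\mathbf g}_i^t)$.
>
> *Output.* Draw one common index $\sigma$ uniformly from $\{1-D,\dots,T-D\}$. Each agent independently returns $\hat b_i^\sigma$ with probability $u_K$, and $\hat a_i^\sigma$ otherwise.

**Theorem 2.** Suppose that Assumption 1 holds and that the delays are at most $D$. With step-size $\gamma=1/(\Delta\sqrt{KT(1+ID)})$, Algorithm 1 evaluates $IKT$ complete profiles, and its output satisfies
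$$\mathbb E[F(\hat A)]\ \ge\ \underline\alpha_KF^\star-I\Delta\sqrt{\frac{K(1+ID)}{T}} .$$

*Proof:* See Appendix D.

**Remark 3.** A valid $\Delta\le F^\star$ can be found with at most $IK$ further evaluations. Fix a complete profile, and let $\Delta$ be the largest value obtained by changing at most one entry. Monotonicity gives $\Delta\ge F(\{a\})$ for every $a$. Assumption 1 also gives $F(a;A_{-i})-F(a';A_{-i})\le F(\{a\})$. If $\Delta=0$, then $F$ vanishes. Otherwise $T=\lceil KI^2(1+ID)/\epsilon^2\rceil$ iterations give ratio $\underline\alpha_K-\epsilon$.

**Remark 4.** Averaging gradients along a segment is the idea of non-oblivious search [14] and boosted gradient ascent [15]. Their segments end at the empty set, which cannot be evaluated here. For $K=2$, ours ends at the complementary distribution, in the spirit of the smooth local search of [12]. For $K\ge3$, it resembles continuous greedy [4] started from a random complete profile. The proof charges the loss from removing the random strategies to the value of that starting profile.

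## V. The Optimal Ratio

Theorems 1 and 2 combine as follows.

**Theorem 3.** For every $K\ge2$, the ratio $\alpha_K$ of Definition 2 satisfies
$$\underline\alpha_K\ \le\ \alpha_K\ \le\ \min_{1\le k\le K-1}\overline\alpha_{K,k}.$$
Consequently $\alpha_2=\sqrt3-1$, and $\alpha_K=\frac12+\frac{1-\ln2}{K}+O(K^{-3/2})$ as $K\to\infty$.

*Proof:* See Appendix E.

Eliminating $u$ from (1) shows that $d=1-\overline\alpha_{K,k}$ solves
$$kd^{1/k}+(K-k)\sqrt{2d}=K-1.$$
The table lists the two bounds, rounded outward. The last column is the optimal ratio when arbitrary sets may be evaluated.

| $K$ | Algorithm 1 | Limit from Theorem 1 | $1-(1-1/K)^K$ |
|---|---|---|---|
| 2 | $\sqrt3-1$ | $\sqrt3-1$ ($k=1$) | 0.750 |
| 3 | 0.6150 | 0.6569 ($k=2$) | 0.704 |
| 4 | 0.5836 | 0.6140 ($k=2$) | 0.684 |
| 10 | 0.5317 | 0.5431 ($k=2$) | 0.651 |
| 100 | 0.5030 | 0.5036 ($k=8$) | 0.634 |

## VI. Conclusion

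The guarantee $1/2$ of [1] can be improved for every $K$ using only complete profiles. With polynomially many evaluations, the limit is exactly $\sqrt3-1$ for two strategies. For large $K$, the largest possible gain over $1/2$ is asymptotically $(1-\ln2)/K$. In both regimes, simultaneous updates with bounded delays do as well as any centralized method.

The exact value of $\alpha_K$ for fixed $K\ge3$ remains open. Our lower bound also needs every evaluated profile to be complete, since switching off a single agent can reveal whether it is special.

## Appendix

### A. Proof of Proposition 1

*Monotonicity and submodularity.* Let $\phi$ be continuously differentiable on a box, with partial derivatives that are nonnegative and nonincreasing in every variable. Substitute nonnegative additive set functions for the variables. Adding a strategy moves the argument $z$ by a fixed vector $e\ge0$. The gain $\int_0^1\langle\nabla\phi(z+re),e\rangle\,dr$ is nonnegative and nonincreasing in $z$. The resulting set function is therefore monotone and submodular. Both $\phi_1$ and $\phi_2$ vanish at the empty set, so it remains to check their derivatives.

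For $k=1$ we have $\phi_1=s$. Let $k\ge2$ and $(x,y)\in[0,1]\times[0,k-1]$. In the first region of (3), both partial derivatives equal $(1-s/k)^{k-1}$. In the second region, put $X=1-x+\eta$ and $Y=1-(y+\eta)/(k-1)$. There $X>0$ and $Y>1-s/k\ge0$, and
$$\partial_x\phi_1=Y^{k-1},\qquad \partial_y\phi_1=XY^{k-2}.$$
In each region the derivatives are nonnegative and nonincreasing. On the separating line, $X=Y=1-s/k$, so the values and the derivatives agree. The required properties thus hold on the whole box.

For $\phi_2$, put $q=\frac32-v-\frac{\xi+w}2$ and $c=1+\eta-\xi>0$. The function $H(q,c)$ equals $0$ for $q\le0$, equals $q^2/2$ for $0\le q\le c$, and equals $cq-c^2/2$ for $q\ge c$. It is continuously differentiable. With $q^+=\max\{q,0\}$,
$$\partial_v\phi_2=2\,\partial_w\phi_2=\min\{q^+,c\},\qquad \partial_\xi\phi_2=\max\{q^+/2,\ q-c/2\}.$$
These derivatives are nonnegative. They are nonincreasing because $q$, $c$ and $q-c/2=1-\eta/2-v-w/2$ are all nonincreasing in $(v,w,\xi)$.

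*The optimum.* Note that $H(\frac32,1+\eta)=1+\eta(1-\eta)/2$. Let the special agents play their marked blue strategies, and let the others play their marked red strategies. Then $x=1-\eta$, $y=0$, $\xi=1$ and $w=0$.

If $k=1$, then $\phi_1=1-\eta$. If $k\ge2$, then $x-s/k\ge(1-\eta)/2>\eta$, so the second case of (3) gives $\phi_1\ge1-2\eta$. Also $c=\eta$ and $q\le1$, so $H(q,c)\le\eta$ and $\phi_2\ge1-\eta$. Hence $F^\star\ge1-2\eta$.

*Typical profiles.* Every complete profile has $s=1-u$, $v=u/(K-k)$ and $\xi+w=1$. Thus $q=1-v\ge0$. The first inequality in (5) gives $\phi_1=\theta_1(u)$. The second says that $q\le c$, so $H(q,c)=(1-v)^2/2$. This proves the equality in (6), and the inequality follows from (2). ∎

### B. Proof of Theorem 1

Fix a complete profile before the hidden choices are made. Its statistic $x$ is an average of $J$ independent indicators and has mean $(1-u)/k$. Its statistic $\xi$ is an average of $N$ independent indicators, one for each block. If $m$ agents of a block play blue, the indicator of that block has mean $m/(L(K-k))$. Hence $\xi$ has mean $u/(K-k)$. By Hoeffding's inequality, the profile fails (5) with probability at most
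$$e^{-2\eta^2J}+e^{-2\eta^2N}\le2e^{-2\eta^2N}.$$

Fix the random bits of the algorithm. Run it against a reference oracle that answers every request with the formula in (6). This run produces at most $Q$ requests and one output, none of which depends on the hidden choices. With probability at least $1-2(Q+1)e^{-2\eta^2N}$, all these profiles are typical.

On that event, induction on the requests shows that the true run coincides with the reference run. Proposition 1 and $\eta\le1/4$ then give
$$\frac{F(\hat A)}{F^\star}\le\frac{\overline\alpha_{K,k}+\eta/2}{1-2\eta}\le\overline\alpha_{K,k}+5\eta .$$
Outside that event, the quotient is at most $1$. Averaging over the random bits and the hidden choices shows that some fixed instance satisfies the stated bound. The last assertion follows by taking $L=\lceil10/\epsilon\rceil$. ∎

### C. Proof of Proposition 2

If $F^\star=0$, then $F$ vanishes and there is nothing to prove. We therefore normalize $F^\star=1$. Define
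$$m_i=F(\{a^\star_1,\dots,a^\star_i\})-F(\{a^\star_1,\dots,a^\star_{i-1}\}),\qquad \ell(P)=\sum_i m_i\,p_i(a_i^\star).$$
The numbers $m_i$ are nonnegative and sum to one. The next lemma collects standard facts. Part (c) is the first-order inequality of [16], with the value of the common part of $P$ and $O$ retained.

**Lemma 1.** Let each $\mathbf p_i$ be nonnegative with mass at most one.

(a) The gradient $\nabla f(P)$ is entrywise nonnegative and nonincreasing in $P$.

(b) $\sum_i\big(1-p_i(a_i^\star)\big)\nabla_{i,a_i^\star}f(P)\ge1-f(P)$.

(c) $f(P)\ge\ell(P)$, and $2f(P)+\langle\nabla f(P),O-P\rangle\ge1+\ell(P)$.

*Proof.* If $P\le P'$, the two random profiles can be coupled so that the first is a subset of the second. Part (a) then follows from (7) and Assumption 1.

For (b), Assumption 1 gives
$$1-F(\tilde A)\le\sum_i\mathbf 1[\tilde a_i\ne a_i^\star]\,\big(F(\tilde A_{-i}\cup\{a_i^\star\})-F(\tilde A_{-i})\big).$$
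The two factors in each summand are independent, so taking expectations proves (b).

For (c), let $P^\circ$ keep the entries $p_i(a_i^\star)$ and set all others to zero. Submodularity gives $F(S)\ge\sum_{i:a_i^\star\in S}m_i$ for $S\subseteq A^\star$. Hence $f(P)\ge f(P^\circ)\ge\ell(P)$. Integrating the gradient from $P^\circ$ to $P$ and using (a) gives
$$\langle\nabla f(P),P-P^\circ\rangle\le f(P)-f(P^\circ)\le f(P)-\ell(P).$$
Part (b) states that $\langle\nabla f(P),O-P^\circ\rangle\ge1-f(P)$. Subtracting proves (c). ∎

Now fix $P\in\mathcal S^I$, and write
$$\varphi(u)=f(P_u),\qquad \rho(u)=\langle\nabla f(P_u),O-P\rangle.$$

**The case $K=2$.** Put $z=\ell(P)$. Then $\ell(P_u)=z+(1-2z)u$. Since $P_u$ is affine in $u$, we have $\langle\nabla f(P_u),P-P_u\rangle=-u\varphi'(u)$. Lemma 1(c) at $P_u$ therefore gives
$$-\Big(\frac{\varphi}{u^2}\Big)'=\frac{2\varphi-u\varphi'}{u^3}\ \ge\ \frac{1+z+(1-2z)u-\rho}{u^3}.$$
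Integrate from $u_2$ to $1$, use $\varphi(1)\ge\ell(P_1)=1-z$, and multiply by $u_2^2$. This yields
$$\begin{aligned}\varphi(u_2)+u_2^2\int_{u_2}^1\frac{\rho(u)}{u^3}\,du&\ge(1-z)u_2^2+\tfrac12(1+z)(1-u_2^2)+(1-2z)(u_2-u_2^2)\\&=z(1-u_2)+(1-z)\big(1-\tfrac12(1-u_2)^2\big).\end{aligned}$$
For $u_2=2-\sqrt3$, the coefficients of $z$ and $1-z$ both equal $\sqrt3-1$. This is (10) with $\lambda_2=(1-u_2^2)/2$.

**The case $K\ge3$.** Put $h(u)=(K-u)/(K-1)$. By (9), $h(u_K)^{K+1}=2K/(K-1)$. Hence $u_K<1$ and
$$\int_{u_K}^1h^K\,du=\frac{K-1}{K+1}\big(h(u_K)^{K+1}-1\big)=1. \tag{11}$$
For $u\in[0,1]$, we have $K\ln h(u)\ge K(1-u)/(K-u)\ge1-u$. Thus $\int_{1-\ln2}^1h^K\,du\ge1$, and (11) gives $u_K\ge1-\ln2$.

Let $W=U-O/K\ge0$ be the non-optimal part of the uniform point, and put $g(u)=\langle\nabla f(P_u),W\rangle$.

*Step 1: the path $P_u$.* Since $U-P=W-(1-1/K)O+(O-P)$,
$$\varphi'=g-(1-1/K)\langle\nabla f(P_u),O\rangle+\rho .$$
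Each optimal strategy has probability at least $u/K$ under $P_u$, and $1-u/K=(1-1/K)h$. Parts (a) and (b) of Lemma 1 give
$$(1-1/K)\,h\,\langle\nabla f(P_u),O\rangle\ge1-\varphi.$$
Consequently,
$$\big(h^{K-1}(1-\varphi)\big)'=-h^{K-2}(1-\varphi)-h^{K-1}\varphi'\ \ge\ -h^{K-1}(g+\rho).$$
Integrating, with $h(1)=1$ and $P_1=U$, we obtain
$$h(u_K)^{K-1}\big(1-\varphi(u_K)\big)\le1-f(U)+\int_{u_K}^1h^{K-1}(g+\rho)\,du. \tag{12}$$

*Step 2: a second path that bounds $g$.* For $u\in[u_K,1]$, define
$$\kappa(u)=\int_{u_K}^uh(r)^K\,dr,\qquad R(u)=\frac uK\,O+\kappa(u)W,\qquad \psi(u)=f(R(u)).$$
By (11), $R(1)=U$. Since $h\ge1$, we also have $\kappa(u)=1-\int_u^1h^K\le u$. Therefore $0\le R(u)\le uU\le P_u$.

Lemma 1(a) now gives $\langle\nabla f(R(u)),W\rangle\ge g(u)$. Lemma 1(b) at $R(u)$ gives $(1-1/K)\,h\,\langle\nabla f(R(u)),O\rangle\ge1-\psi$. Hence
$$\psi'\ge\frac{1-\psi}{(K-1)h}+h^Kg,\qquad\text{that is,}\qquad\Big(\frac{1-\psi}{h}\Big)'\le-h^{K-1}g .$$
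By Lemma 1(c), $\psi(u_K)\ge u_K/K$, so $(1-\psi(u_K))/h(u_K)\le1-1/K$. Integration gives
$$1-f(U)+\int_{u_K}^1h^{K-1}g\,du\le1-\frac1K. \tag{13}$$

*Step 3: combining the bounds.* Inequalities (12) and (13) imply
$$\varphi(u_K)\ge1-\frac{1-1/K}{h(u_K)^{K-1}}-\int_{u_K}^1\Big(\frac{h(u)}{h(u_K)}\Big)^{K-1}\rho(u)\,du .$$
Since $h(u_K)^{K+1}=2/(1-1/K)$,
$$\frac{1-1/K}{h(u_K)^{K-1}}=\frac12\Big(1-\frac1K\Big)^2h(u_K)^2=\frac12\Big(1-\frac{u_K}K\Big)^2.$$
The weight multiplying $\rho$ is proportional to $\omega$ and lies in $(0,1]$. Its integral $\lambda_K$ therefore lies in $(0,1]$, which proves (10). ∎

### D. Proof of Theorem 2

Let $\mathbf o_i$ and $G_i$ be the blocks of $O$ and $G$ that belong to agent $i$. Adding a multiple of $\mathbf 1$ to $\hat{\mathbf g}_i^t$ changes neither the update nor its inner product with a difference of probability vectors. We may thus treat its entries as lying in $[-\Delta/2,\Delta/2]$.

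*Regret.* We use the argument of Zinkevich [17]. Projection is nonexpansive, so
$$\|\mathbf p_i^{t+1}-\mathbf o_i\|^2\le\|\mathbf p_i^t-\mathbf o_i\|^2-2\gamma\langle\hat{\mathbf g}_i^t,\mathbf o_i-\mathbf p_i^t\rangle+\gamma^2K\Delta^2/4 .$$
Summing over $t$ and using $\|\mathbf p_i^1-\mathbf o_i\|^2\le1$ gives
$$\frac1T\sum_{t=1}^T\langle\hat{\mathbf g}_i^t,\mathbf o_i-\mathbf p_i^t\rangle\le\frac1{2\gamma T}+\frac{\gamma K\Delta^2}8. \tag{14}$$

*Delays.* One update moves $\mathbf p_j$ by at most $\gamma\sqrt K\Delta/2$ in Euclidean norm, and hence by at most $\gamma K\Delta/4$ in total variation. Put $\zeta=\gamma K\Delta D/4$.

Fix $i$ and $t$, and condition on the history before the draws of iteration $t-D$. This fixes $P^{t-D}$. Every $\mathbf p_j^r$ with $t-D\le r\le t$ is within total variation $\zeta$ of $\mathbf p_j^{t-D}$.

Reveal the $I-1$ pairs used by agent $i$ in (S.2) in the order in which they were drawn. Given the earlier pairs, the pair from agent $j$ has a law within $\zeta$ of the law it would have under $\mathbf p_j^{t-D}$. Coupling the pairs one at a time shows that their joint law is within $(I-1)\zeta$ of that of independent pairs drawn from $P^{t-D}$.

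For such independent pairs, and given $u$, the selection $\hat A_{-i}$ is distributed according to $(P^{t-D})_u$. By (7), the variable $\langle\hat{\mathbf g}_i^t,\mathbf o_i-\mathbf p_i^{t-D}\rangle$ would then have mean $\langle G_i(P^{t-D}),\mathbf o_i-\mathbf p_i^{t-D}\rangle$. This variable lies in $[-\Delta,\Delta]$, so its true mean differs from that value by at most $2\Delta(I-1)\zeta$. Replacing $\mathbf p_i^{t-D}$ by $\mathbf p_i^t$ changes the variable by at most $\Delta\zeta$. Therefore
$$\mathbb E\langle G_i(P^{t-D}),\mathbf o_i-\mathbf p_i^{t-D}\rangle\le\mathbb E\langle\hat{\mathbf g}_i^t,\mathbf o_i-\mathbf p_i^t\rangle+2I\Delta\zeta. \tag{15}$$

*The output.* Average (15) over $t$, apply (14), and sum over the agents. With the stated step-size,
$$\mathbb E\langle G(P^\sigma),O-P^\sigma\rangle\le I\Big(\frac1{2\gamma T}+\frac{\gamma K\Delta^2(1+ID)}2\Big)=I\Delta\sqrt{\frac{K(1+ID)}T}.$$
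Given $\sigma$ and $P^\sigma$, the output has the product law $(P^\sigma)_{u_K}$. Proposition 2 and $0<\lambda_K\le1$ complete the proof. ∎

### E. Proof of Theorem 3

Theorem 2 with $D=0$, together with Remark 3, gives $\alpha_K\ge\underline\alpha_K$. In Theorem 1, take $Q$ polynomial in $I$, let $I\to\infty$, and then let $L\to\infty$. This gives $\alpha_K\le\overline\alpha_{K,k}$ for every $k$.

For $K=2$ and $k=1$, the crossing equation is $1-u=1-\frac12(1-u)^2$. Its root in $(0,1)$ is $2-\sqrt3$. Hence $\overline\alpha_{2,1}=\sqrt3-1=\underline\alpha_2$.

For $K\ge3$, the bound $u_K\ge1-\ln2$ and (9) give
$$\underline\alpha_K\ge\frac12+\frac{1-\ln2}{K}-\frac{(1-\ln2)^2}{2K^2}.$$
For the other direction, $\theta_1(u^*)=\theta_2(u^*)\ge1/2$ implies
$$1-u^*\ge k\big(1-2^{-1/k}\big)\ge\ln2-\frac{(\ln2)^2}{2k}\ge\ln2-\frac1{4k}.$$
Since $\theta_2(u)\le\frac12+\frac u{K-k}$, it follows that
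$$\overline\alpha_{K,k}\le\frac12+\frac{1-\ln2+1/(4k)}{K-k}.$$
With $k=\lceil\sqrt K\rceil$, the right side is $\frac12+\frac{1-\ln2}K+O(K^{-3/2})$. ∎
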